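# Storage by a Neuron with Non-Negative First-Order Synapses: Optimality of White Noise among Stationary Gaussian Inputs without Negative Cross-Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron whose synaptic weights cannot be negative has a convex cone of responses at its disposal. The size of this cone depends on the statistics of the input, and so does the amount that the neuron can store. We determine which statistics are best.

The neuron has any number of input axons, each filtered by a finite bank of first-order low-pass synapses, and classifies independent patterns with a zero threshold. We consider all centred stationary Gaussian inputs for which filtered signals from different axons are not negatively correlated. For every $p$, the probability of storing $p$ patterns is largest when the inputs are independent white noises. It is strictly smaller unless the filtered signals have exactly the correlations that such noises produce. The expected number of stored patterns is therefore at most $1+\pi^{-1}\ln(\tau_{\max}/\tau_{\min})$ per axon, where the $\tau$ are the synaptic time constants. The bound is sharp and independent of the number of synapses.

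The proof compares all tail sums of conic intrinsic volumes over a class of Gram matrices that contains the filter covariances. Its main tool is a Poincaré inequality on the faces of a cone. The same comparison bounds the error of non-negative least-squares learning for one axon carrying an arbitrary signal, when the target is corrupted by white Gaussian noise.

The reader needs basic knowledge of convex geometry and Gaussian vectors.

**Significance statement:** Many neural circuits remove the predictable part of a signal before passing it on. The usual explanation is economical transmission. Within the model above, we prove a different one: a fully decorrelated message lets the receiving neuron remember the most. The advantage is caused by the non-negativity of synaptic weights.

**MSC 2020 terms:** Neural biology [92C20], Random convex sets and integral geometry [52A22], Mixed volumes [52A39], Gaussian processes [60G15].

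## 1 Introduction

### 1.1 In search of the best message

Nilsson (2023) describes information processing by neuron populations as an algebra of convex cones. In the underlying neuron model, inputs pass through low-pass filters with diverse time constants and are combined with non-negative weights. What the neuron can represent thus depends on the richness of the cone generated by the filter responses. The neuron's output is, up to sign, a *rejection*, the residual after projection onto this cone. Nilsson relates rejection to innovation and decorrelation.

This account leaves two questions open. How large can the cone be? And what should a population send if the receiver is to make the most of its synapses?

For signed weights, the second question is empty. An invertible change of the input covariance can be undone by changing the weights, and the capacity is two patterns per linearly independent input (Cover, 1965). Non-negative weights cannot undo such a change. We answer both questions for first-order synaptic filters, exactly and at finite size.

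### 1.2 A neuron with filtered inputs

An axon carries a baseline-subtracted rate signal $x(t)$ and makes $n$ synapses. Synapse $i$ is the filter $\dot x_i=-s_ix_i+x$, with rate $s_i=1/\tau_i$. Synapses with equal rates can be merged, so we assume $0<s_1<\dots<s_n$. We call these rates the *bank* of the axon.

The input is a centred stationary Gaussian process. Its spectral measure $\mu$ is nonzero and satisfies $\int(1+\omega^2)^{-1}d\mu<\infty$. Partial fractions give the covariance of the filtered signals:

$$
K_{ij}=\int\operatorname{Re}\frac{d\mu(\omega)}{(s_i+\mathrm i\omega)(s_j-\mathrm i\omega)}=\frac{\phi_i+\phi_j}{s_i+s_j},\qquad \phi_i=\int\frac{s_i\,d\mu(\omega)}{s_i^2+\omega^2}>0. \tag{1}
$$

White noise has $d\mu=d\omega/2\pi$ and gives $K^0_{ij}=1/(s_i+s_j)$. A filter shared by all synapses of the axon, such as the membrane filter, can be absorbed into $\mu$. "White" then refers to the signal after the shared filter.

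The neuron has $m$ axons with jointly Gaussian inputs. Each axon has its own bank and its own spectrum. Let $\mathbf x$ be the vector of all filtered signals at a readout time. We assume that

$$
\text{components of }\mathbf x\text{ from different axons have non-negative covariance.} \tag{2}
$$

This holds for independent axons, and more generally when the cross-correlation functions are non-negative. There is no sign condition on the autocorrelation functions.

### 1.3 Storage

Let $\mathbf x^{(1)},\mathbf x^{(2)},\dots$ be independent copies of $\mathbf x$, with labels $\ell_1,\ell_2,\ldots\in\{\pm1\}$ chosen independently of them. The neuron can *store* the first $p$ patterns if some $\mathbf w\ge0$ satisfies

$$
\ell_j\,\mathbf w^T\mathbf x^{(j)}>0,\qquad j=1,\dots,p. \tag{3}
$$

Let $N$ be the largest such $p$, and let $R$ be the correlation matrix of $\mathbf x$. Write $N^0$ and $R^0$ for the same objects when the same banks receive independent white noises.

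**Theorem 1.** *For the inputs of Sect. 1.2, under assumption (2),*

$$
\Pr(N\ge p)\le\Pr(N^0\ge p)\qquad\text{for every }p\ge1.
$$

*If $R\ne R^0$, the inequality is strict for every $p$. The maximal mean $\mathbb EN^0$ is the sum over the axons of*

$$
2\delta^0\triangleq1+\frac2\pi\sum_{i=1}^{n-1}\arcsin\frac{s_{i+1}-s_i}{s_{i+1}+s_i}\ \le\ 1+\frac1\pi\ln\frac{\tau_{\max}}{\tau_{\min}}. \tag{4}
$$

*The last bound is approached as a bank becomes dense in a fixed range of time constants.*

**Example 1** (Diminishing returns). With time constants between 2 and 200 ms, the expected capacity is below 2.47 patterns per axon, however many synapses are used. Three synapses at 2, 20 and 200 ms already give 2.22 with white input.

### 1.4 Why angles are not enough

By (1), colouring the input can only increase the correlation between two filters. Geometrically, the generators of the cone move closer together. This alone does not make a cone smaller.

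**Example 2** (A contraction that increases capacity). For three generators spanning a spherical triangle, the formulas of Sects. 2.2 and 4.1 give $\mathbb EN=1+(\text{area}+\text{perimeter})/\pi$. Start with the degenerate triangle with sides $\pi/4,\pi/4,\pi/2$ and shorten the last side by $\varepsilon$. The perimeter falls by $\varepsilon$, but the area grows in proportion to $\sqrt\varepsilon$.

Our proof uses a different property. The derivative of the size of a cone with respect to its Gram matrix is a quadratic form, and we show that this form is positive on a hyperplane. At an optimal covariance, the filter equation forces the form to vanish on a certain subspace. That subspace must then be a line, and this characterizes white noise.

### 1.5 Outline of the paper

Sect. 2 introduces the measure of size and the class of cones generated by filters. Sect. 3 contains the comparison theorem. Sect. 4 derives Theorem 1 and a bound on learning error. Sects. 5–7 give a summary, a discussion of earlier work and limitations, and conclusions.

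## 2 Representation and measurement of cones

Following Nilsson (2023), lowercase letters denote cones, $\neg c$ is the polar of $c$, and $P_c$ is the metric projection onto $c$. A *frame* is a finite generating set. A cone is *simplicial* if it has a linearly independent frame.

### 2.1 Gram matrices and random dimension

Let $c=\operatorname{Conic}\{\mathbf u_1,\dots,\mathbf u_n\}$ have Gram matrix $K$, and let $\boldsymbol\xi$ be a standard Gaussian vector in $\operatorname{span}(c)\cong\mathbb R^d$. Define $D=D_K$ as the dimension of the face whose relative interior contains $P_c\boldsymbol\xi$. The probabilities $\Pr(D=k)$ are the *conic intrinsic volumes*, and $\mathbb ED$ is the *statistical dimension* (Amelunxen et al., 2014). They depend only on $K$ and are unchanged by positive rescaling of the frame vectors.

Put $g_i=\langle\boldsymbol\xi,\mathbf u_i\rangle$, so that $\mathbf g\sim\mathcal N(0,K)$. Then

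$$
M\triangleq\|P_c\boldsymbol\xi\|^2=\max_{\mathbf w\ge0}\,\bigl(2\mathbf w^T\mathbf g-\mathbf w^TK\mathbf w\bigr). \tag{5}
$$

The maximizers are the non-negative least-squares (NNLS) weights for the target $\boldsymbol\xi$, and satisfy $\mathbf w^TK\mathbf w=M$. If $K$ is nonsingular, the maximizer is unique and $D$ is its number of nonzero entries.

We call $K$ *pointed* if it is positive semidefinite and $\mathbf w^TK\mathbf w>0$ for all nonzero $\mathbf w\ge0$. Positive definite matrices are pointed. So are positive semidefinite matrices with non-negative entries and positive diagonal.

### 2.2 Some standard properties

For (P1)–(P3), see McCoy and Tropp (2014) and Amelunxen and Lotz (2017).

**(P1) Faces.** For a face $F$, let $\Pi_F$ be the orthogonal projector onto its span, let $N_F=\neg c\cap F^\perp$, and let $\gamma_F>0$ be the normalized solid angle of $N_F$ in $F^\perp$. The regions $F+N_F$ tile $\mathbb R^d$. On each of them, $P_c=\Pi_F$ and $P_{\neg c}=I-\Pi_F$.

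Given the face, $P_c\boldsymbol\xi$ is therefore a standard Gaussian vector in $\operatorname{span}(F)$ conditioned to lie in $F$. Its direction is independent of $M$, and $M$ is $\chi^2$ with $\dim F$ degrees of freedom. In particular, $\mathbb EM=\mathbb ED$ and

$$
\mathbb E\,z^{D}=\mathbb E\,e^{-\lambda M/2},\qquad z=(1+\lambda)^{-1/2},\quad\lambda>0. \tag{6}
$$

The polar cone has random dimension $d-D$. For an orthogonal product of cones, the random dimensions add independently.

**(P2) Gauss–Bonnet.** If $c$ is not a subspace, then $D$ is odd with probability $1/2$. For integers $k$, put

$$
h_k(K)\triangleq\Pr(D_K\in\{k,k+2,k+4,\dots\}).
$$

For pointed $K$, we then have $h_k=1/2$ for $k\le1$, and

$$
\Pr(D\ge k)=h_k+h_{k+1},\qquad \mathbb ED=\tfrac12+2\sum_{k=2}^nh_k. \tag{7}
$$

**(P3) Kinematic formula.** Intersect $c$ with a uniformly random half-space whose boundary contains the origin. For $k\ge1$, the expected $k$th intrinsic volume of the result is $\frac12[\Pr(D=k)+\Pr(D=k+1)]$.

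**(P4) Continuity.** The law of $D_K$ is continuous on pointed matrices. Indeed, take $\mathbf g=K^{1/2}\boldsymbol\zeta$ with $\boldsymbol\zeta$ standard Gaussian. For fixed $\boldsymbol\zeta$, the maximizers in (5) stay bounded near a pointed $K$, so $M$ is continuous in $K$. By dominated convergence, the polynomial (6) is continuous in $K$ for each $z\in(0,1)$. Its coefficients are therefore continuous too.

### 2.3 Cones generated by low-pass filters

Fix a bank and put $\Lambda=\operatorname{diag}(s_1,\dots,s_n)$. The *displacement* of $K$ is

$$
Z=\Lambda K+K\Lambda,\qquad Z_{ij}=(s_i+s_j)K_{ij}.
$$

Let $\mathcal P$ be the class of positive semidefinite matrices with positive entries whose displacement has exactly one positive eigenvalue. The class is invariant under positive rescaling of the frame. It contains two kinds of matrices that we need.

**Stationary inputs:** By (1), $Z=\boldsymbol\phi\mathbf 1^T+\mathbf 1\boldsymbol\phi^T$. This form vanishes on $\mathbf 1^\perp$ and has positive entries, so $K\in\mathcal P$.

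**Individual messages:** Let $x\in L_2([0,T])$ be nonzero, let the filters start at rest, and put $K_{ij}=\int_0^Tx_ix_j\,dt$. Integrating the derivative of $x_ix_j$ gives

$$
Z_{ij}=\phi_i+\phi_j-x_i(T)x_j(T),\qquad\text{where now }\phi_i=\int_0^Tx\,x_i\,dt.
$$

This form is non-positive on $\mathbf 1^\perp$. Eliminating $\phi_i$ by means of the diagonal entries gives

$$
Z_{ij}=s_iK_{ii}+s_jK_{jj}+\tfrac12\bigl(x_i(T)-x_j(T)\bigr)^2>0.
$$

Hence $K\in\mathcal P$. It is also nonsingular. A nontrivial combination of the kernels $e^{-s_it}$ does not vanish on any interval, so by Titchmarsh's convolution theorem its convolution with $x$ cannot vanish on $[0,T]$.

For any $K\in\mathcal P$, the $2\times2$ principal minors of $Z$ are non-positive. Equivalently,

$$
\frac{K_{ij}}{\sqrt{K_{ii}K_{jj}}}\ \ge\ \frac{2\sqrt{s_is_j}}{s_i+s_j}=R^0_{ij}. \tag{8}
$$

Thus the members of $\mathcal P$ with unit diagonal have entries bounded away from zero. They form a compact set.

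### 2.4 Rejection of frame vectors

The following lemma is a form of the Schur algorithm (Kailath and Sayed, 1995).

**Lemma 1.** *Let $K\in\mathcal P$ be nonsingular and let $S$ be a proper subset of the indices. After projection onto the orthogonal complement of $\{\mathbf u_l\mid l\in S\}$, the remaining frame vectors have Gram matrix $(\beta_i\beta_jK'_{ij})$, where*

$$
\beta_i=\prod_{l\in S}\frac{s_i-s_l}{s_i+s_l}
$$

*and $K'$ belongs to the class $\mathcal P$ of the remaining bank. If $K=K^0$, then $K'_{ij}=K^0_{ij}$.*

*Proof.* By induction, it suffices to take $S=\{l\}$. Put $b_i=Z_{il}/\sqrt{Z_{ll}}>0$ and $Y=\mathbf b\mathbf b^T-Z$. Row $l$ of $Y$ vanishes, and the rest of $-Y$ is the Schur complement of $Z_{ll}$. Since $Z$ has only one positive eigenvalue, $Y\succeq0$. The projected Gram matrix is

$$
K_{ij}-\frac{K_{il}K_{jl}}{K_{ll}}=\frac{b_ib_j-Y_{ij}}{s_i+s_j}-\frac{2s_lb_ib_j}{(s_i+s_l)(s_j+s_l)}=\beta_i\beta_j\,\frac{b_ib_j-Y'_{ij}}{s_i+s_j},
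$$

where $Y'_{ij}=Y_{ij}/(\beta_i\beta_j)$ defines a positive semidefinite matrix. The displacement $\mathbf b\mathbf b^T-Y'$ of $K'$ has at most one positive eigenvalue. Its diagonal is positive because $K$ is nonsingular. Hence $|Y'_{ij}|\le(Y'_{ii}Y'_{jj})^{1/2}<b_ib_j$, so all entries of $K'$ are positive. For $K=K^0$, we have $\mathbf b=\mathbf 1$ and $Y=0$. ∎

## 3 Comparing convex cones

In this section we prove the geometric theorem behind Theorem 1.

**Theorem 2.** *For every bank, every $K\in\mathcal P$ and every $j$,*

$$
\Pr(D_K\ge j)\le\Pr(D_{K^0}\ge j).
$$

Sects. 3.1–3.4 concern general cones and make no use of filters. Sect. 3.5 proves the theorem. The last two subsections treat several axons and evaluate the extremal case.

### 3.1 Changing the inner product

For nonsingular $K$, let $\mathbf w$ be the maximizer in (5) and $S$ its support. Let $K_S^{-1}$ denote the inverse of the principal submatrix on $S$, padded with zeros.

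**Lemma 2.** *For $k\ge0$, the function $h_k$ is continuously differentiable on positive definite matrices. Its derivative in a symmetric direction $X$ is $\frac12\operatorname{tr}(H_kX)$, where*

$$
H_k=\mathbb E\bigl[(K_S^{-1}-\mathbf w\mathbf w^T)\,1_{\{D=k\}}\bigr]. \tag{9}
$$

*Proof.* The maximizer is continuous in $(K,\mathbf g)$ and piecewise linear in $\mathbf g$, with Jacobian $K_S^{-1}$ almost everywhere. It satisfies $\|\mathbf w\|=O(\|\mathbf g\|)$ locally uniformly in $K$. By the envelope theorem, $M$ is continuously differentiable, with $\nabla_KM=-\mathbf w\mathbf w^T$ and $\nabla_{\mathbf g}M=2\mathbf w$.

The density $q_K$ of $\mathbf g$ satisfies $\nabla_Kq_K=\frac12\nabla^2_{\mathbf g}q_K$. Differentiating (6) under the integral and integrating by parts twice gives

$$
\nabla_K\,\mathbb Ez^D=-\frac\lambda2\,\mathbb E\Bigl[e^{-\lambda M/2}\bigl(K_S^{-1}-(1+\lambda)\mathbf w\mathbf w^T\bigr)\Bigr].
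$$

Condition on $S$, with $|S|=k\ge1$. By (P1), $\mathbf w/\sqrt M$ is independent of $M\sim\chi^2_k$. The conditional means of $e^{-\lambda M/2}$, $(1+\lambda)Me^{-\lambda M/2}$ and $M$ are $z^k$, $kz^k$ and $k$. Therefore

$$
\nabla_K\,\mathbb Ez^D=\tfrac12(1-z^{-2})\sum_kz^kH_k.
$$

Comparing coefficients gives $\nabla_K\Pr(D=k)=\frac12(H_k-H_{k+2})$. The sum defining $h_k$ telescopes. ∎

We record one consequence. Suppose that $K$ is pointed, with $\mathbf w^TK\mathbf w\ge\kappa\|\mathbf w\|^2$ for all $\mathbf w\ge0$, and that $X\succeq0$. Then

$$
h_k(K+X)\ge h_k(K)-\frac{n\|X\|}{2\kappa}. \tag{10}
$$

Indeed, for $\eta>0$ the derivative along $K+\eta I+tX$ is at least $-\frac12\|X\|\,\mathbb E\|\mathbf w\|^2$, and $\kappa\,\mathbb E\|\mathbf w\|^2\le\mathbb EM\le n$. Integrate over $t\in[0,1]$ and let $\eta\to0$, using (P4).

### 3.2 A Poincaré inequality on the faces of a cone

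Let $c$ be a full-dimensional simplicial cone in $\mathbb R^d$, and let $2\le k\le d$. Let $\nu$ be the law of the direction of $P_c\boldsymbol\xi$ given $D=k$. By (P1), $\nu$ is proportional to $\sum_{\dim F=k}\gamma_F\sigma_F$, where $\sigma_F$ is surface measure on the intersection of $F$ with the unit sphere $\mathbb S$. We write $\nabla$ for the gradient on $\mathbb S$ and $\nabla_F$ for its component along the face.

**Lemma 3.** *For every smooth function $f$ on $\mathbb S$,*

$$
(k-1)\operatorname{Var}_\nu(f)\le\int\|\nabla_Ff\|^2\,d\nu. \tag{11}
$$

We use two standard properties of the mixed volume $V(Q[k],L[d-k])$ of compact convex sets. It is monotone in $Q$, and its $k$th root is concave under Minkowski combinations of $Q$. The second property is the general Brunn–Minkowski theorem (Schneider, 2014, Theorem 7.4.5).

*Proof.* Let $B$ be the unit ball, and let $A$ be a convex body with the origin in its interior and radial function $r_A$. Put $Q=c\cap A$ and $L=\neg c\cap B$. We first show that

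$$
\binom dkV(Q[k],L[d-k])\ \ge\sum_{\dim F=k}\operatorname{vol}_k(F\cap A)\operatorname{vol}_{d-k}(N_F\cap B), \tag{12}
$$

with equality when $A=B$.

The projection $P_Q$ is the gradient of the convex function $\mathbf y\mapsto\max_{\mathbf q\in Q}(\langle\mathbf y,\mathbf q\rangle-\frac12\|\mathbf q\|^2)$, which differs from the support function of $Q$ by a bounded amount. The same holds for $L$. Hence, for $t_1,t_2>0$, the Lipschitz map $t_1P_Q+t_2P_L$ is the gradient of a convex function $\varphi$ within bounded distance of the support function of $t_1Q+t_2L$.

The range of this map lies in $t_1Q+t_2L$. It contains every interior point $\mathbf q$ of that set, because $\varphi-\langle\mathbf q,\cdot\rangle$ is coercive. Almost every such point has exactly one preimage, because the convex conjugate of $\varphi$ is differentiable almost everywhere. The area formula gives

$$
\operatorname{vol}_d(t_1Q+t_2L)=\int_{\mathbb R^d}\det(t_1P_Q'+t_2P_L')\,d\mathbf y.
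$$

The Jacobians $P_Q'$ and $P_L'$ are symmetric and positive semidefinite almost everywhere. The integrand is therefore a polynomial in $t_1,t_2$ with non-negative coefficients.

On the region $(F\cap A)+(N_F\cap B)$, we have $P_Q=\Pi_F$ and $P_L=I-\Pi_F$. The integrand there is $t_1^{\dim F}t_2^{d-\dim F}$. These regions have disjoint interiors, so comparing coefficients proves (12), in fact for all $0\le k\le d$.

If $A=B$ and $\mathbf y\in Q+L$, then $\|P_c\mathbf y\|=\operatorname{dist}(\mathbf y,\neg c)\le1$ and $\|P_{\neg c}\mathbf y\|=\operatorname{dist}(\mathbf y,c)\le1$. The regions thus cover $Q+L$. The sum of (12) over $k$ is then an equality, and so is each term.

Next we perturb the ball. For small $|t|$, the function $1+tf$ is the support function of a convex body $B_t$. Its radial function is

$$
r_t(\boldsymbol\theta)=\min_{\mathbf u\in\mathbb S,\ \langle\mathbf u,\boldsymbol\theta\rangle>0}\frac{1+tf(\mathbf u)}{\langle\mathbf u,\boldsymbol\theta\rangle}=1+tf(\boldsymbol\theta)-\frac{t^2}2\|\nabla f(\boldsymbol\theta)\|^2+O(|t|^3),
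$$

uniformly in $\boldsymbol\theta$. The minimum is attained at $\mathbf u=\boldsymbol\theta-t\nabla f(\boldsymbol\theta)+O(t^2)$.

Since $B=\frac12B_t+\frac12B_{-t}$, we have $c\cap B\supseteq\frac12(c\cap B_t)+\frac12(c\cap B_{-t})$. The right side of (12) is a fixed positive multiple of $\int r_A^k\,d\nu$. Put $\rho(t)=(\int r_t^k\,d\nu)^{1/k}$. Monotonicity, concavity and (12), with its equality case, give

$$
\rho(0)\ge\tfrac12\rho(t)+\tfrac12\rho(-t).
$$

On the other hand,

$$
\rho(t)=1+t\int f\,d\nu+\frac{t^2}2\Bigl[(k-1)\operatorname{Var}_\nu(f)-\int\|\nabla f\|^2d\nu\Bigr]+O(|t|^3).
$$

This proves (11) with $\nabla$ in place of $\nabla_F$.

It remains to remove the normal derivatives. For each $k$-dimensional face $F$, choose a smooth function $\chi_F:\mathbb S\to[0,1]$ whose support avoids $F^\perp$ and all other $k$-dimensional faces. Define

$$
\tilde f(\boldsymbol\theta)=f(\boldsymbol\theta)+\sum_F\chi_F(\boldsymbol\theta)\left[f\!\left(\frac{\Pi_F\boldsymbol\theta}{\|\Pi_F\boldsymbol\theta\|}\right)-f(\boldsymbol\theta)\right].
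$$

On $F\cap\mathbb S$, we have $\tilde f=f$ and $\nabla\tilde f=\nabla_Ff+(1-\chi_F)(\nabla f-\nabla_Ff)$. Apply the inequality already proved to $\tilde f$, and let each $\chi_F$ tend to one pointwise on the relative interior of $F\cap\mathbb S$. Dominated convergence gives (11). ∎

### 3.3 The derivative is positive on a hyperplane

We need a strict inequality. We obtain it for the product of the cone with an auxiliary cone.

**Lemma 4.** *Let $K$ and $K'$ be positive definite, of orders $n$ and $n'$, and let $2\le n\le k\le n+n'$. Let $H$ be the upper left $n\times n$ block of $H_k(K\oplus K')$. Then $H$ is positive definite on a subspace of dimension at least $n-1$.*

*Proof.* Let $c$ and $c'$ be the two cones, and let $\nu$ be the measure of Sect. 3.2 for $c\times c'$. For $\mathbf a\in\mathbb R^n$, define $\mathbf v\in\operatorname{span}(c)$ by $\langle\mathbf v,\mathbf u_i\rangle=a_i$, and put $f(\boldsymbol\theta)=\langle\mathbf v,\boldsymbol\theta\rangle$.

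Evaluated at $(\mathbf a,\mathbf 0)$, the two quadratic forms in (9) are $\|\Pi_F\mathbf v\|^2$ and $\langle\mathbf v,P_{c\times c'}\boldsymbol\xi\rangle^2$. Since $\|\nabla_Ff\|^2=\|\Pi_F\mathbf v\|^2-f^2$, property (P1) gives

$$
\mathbf a^TH\mathbf a=\Pr(D_{K\oplus K'}=k)\int\bigl(\|\nabla_Ff\|^2-(k-1)f^2\bigr)\,d\nu.
$$

Impose the linear condition $\int f\,d\nu=0$ on $\mathbf a$. Then $\mathbf a^TH\mathbf a\ge0$ by Lemma 3.

Suppose that equality holds. Then $f$ is a null vector of the positive semidefinite form given by the difference of the two sides of (11). Hence, for every smooth $\psi$,

$$
\int\bigl(\langle\nabla_Ff,\nabla_F\psi\rangle-(k-1)f\psi\bigr)\,d\nu=0.
$$

A linear function on a $(k-1)$-dimensional unit sphere satisfies $\Delta f=-(k-1)f$. Green's formula on each face therefore leaves only boundary terms. Choose $\psi\ge0$ supported near a relative interior point of a $(k-1)$-dimensional face $G$. We obtain

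$$
\sum_{F\supset G,\ \dim F=k}\gamma_F\,\langle\mathbf v,\mathbf n_{F,G}\rangle=0, \tag{13}
$$

where $\mathbf n_{F,G}$ is the outer unit normal of $F$ at $G$, within $\operatorname{span}(F)$.

Take $G=G_1\times G'$, where $G_1$ is a facet of $c$ and $G'$ is a face of $c'$ of dimension $k-n$. The faces in (13) are $c\times G'$ and faces of the form $G_1\times F'$. The normals of the latter lie in $\operatorname{span}(c')$ and are orthogonal to $\mathbf v$. Thus $\mathbf v$ is orthogonal to the normal of every facet of $c$. These normals form a basis of $\operatorname{span}(c)$, so $\mathbf v=\mathbf 0$ and $\mathbf a=\mathbf 0$. ∎

### 3.4 Leaving a singular matrix

The square-root growth in Example 2 is a general phenomenon.

**Lemma 5.** *Let $K$ be pointed, $\mathbf a\notin\operatorname{Col}(K)$ and $Y\succeq0$. Put $K_\varepsilon=K+\varepsilon\mathbf a\mathbf a^T+\varepsilon^2Y$. For any positive numbers $b_2,\dots,b_n$ and all sufficiently small $\varepsilon>0$,*

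$$
\sum_{i=2}^nb_i\,h_i(K_\varepsilon)>\sum_{i=2}^nb_i\,h_i(K).
$$

*Proof.* The maximizers in (5) form the compact set $\{\mathbf w\ge0\mid\sum_iw_i\mathbf u_i=P_c\boldsymbol\xi\}$. Let $\alpha_+$ and $\alpha_-$ be the largest and smallest values of $\mathbf a^T\mathbf w$ on this set. Since $K$ is pointed, $\alpha_\pm^2$ is bounded by a constant times $M$.

With positive probability, $\boldsymbol\xi$ lies in the relative interior of $c$. Some maximizer then has only positive entries. It can be moved along a vector of $\ker K$ that is not orthogonal to $\mathbf a$. Hence $\mathbb E(\alpha_+-\alpha_-)>0$.

A Gaussian vector with covariance $K+\varepsilon\mathbf a\mathbf a^T$ is $\mathbf g+\sqrt\varepsilon\,\zeta\mathbf a$, where $\zeta$ is an independent standard normal variable. In (5), insert an old maximizer attaining $\alpha_+$ when $\zeta>0$, and one attaining $\alpha_-$ otherwise. Taking expectations gives

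$$
\mathbb ED_{K+\varepsilon\mathbf a\mathbf a^T}\ge\mathbb ED_K+\sqrt{2\varepsilon/\pi}\;\mathbb E(\alpha_+-\alpha_-)-O(\varepsilon).
$$

By (7) and (10), the increments $h_i(K_\varepsilon)-h_i(K)$ have a sum of at least a positive constant times $\sqrt\varepsilon$, for small $\varepsilon$. Also by (10), each increment is at least $-O(\varepsilon)$. Every fixed combination with positive coefficients is therefore positive for small $\varepsilon$. ∎

### 3.5 The white cone is the largest

We now prove Theorem 2. Only $n\ge2$ and $1\le j\le n$ need attention. Put $k=n+1+j$, fix a positive definite $K'$ of order $2n+1$, and define

$$
J(K)\triangleq h_k(K\oplus K')=\sum_i\Pr(D_{K'}=k-i)\,h_i(K). \tag{14}
$$

The terms with $i\le1$ or $i>n$ are constant. The coefficients for $2\le i\le n$ are positive, because a simplicial cone has faces of every dimension up to its own.

By (8), (P4) and invariance under rescaling, $J$ attains its maximum over $\mathcal P$. Let $K$ be a maximizer and $Z$ its displacement.

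**Admissible variations:** For $\mathbf e\in\mathbb R^n$, put $\mathbf a=Z\mathbf e$ and

$$
\begin{aligned}
Z_\varepsilon&=(I+\varepsilon\Lambda\mathbf a\mathbf e^T)\,Z\,(I+\varepsilon\Lambda\mathbf a\mathbf e^T)^T\\
&=Z+\varepsilon(\Lambda\mathbf a\mathbf a^T+\mathbf a\mathbf a^T\Lambda)+\varepsilon^2(\mathbf e^TZ\mathbf e)\,\Lambda\mathbf a\mathbf a^T\Lambda .
\end{aligned}
$$

For small $|\varepsilon|$, this matrix has positive entries and, being congruent to $Z$, exactly one positive eigenvalue. It is the displacement of

$$
K_\varepsilon=K+\varepsilon\mathbf a\mathbf a^T+\varepsilon^2Y,\qquad Y_{il}=(\mathbf e^TZ\mathbf e)\,s_ia_i\,K^0_{il}\,s_la_l. \tag{15}
$$

Thus $K_\varepsilon\in\mathcal P$ whenever $|\varepsilon|$ is small and $K_\varepsilon\succeq0$.

**The maximizer is nonsingular:** Suppose that $K$ is singular. We claim that $\operatorname{Col}(Z)\not\subseteq\operatorname{Col}(K)$. Otherwise, every $\mathbf y\in\ker K$ satisfies $Z\mathbf y=\mathbf 0$, and hence

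$$
K\Lambda\mathbf y=Z\mathbf y-\Lambda K\mathbf y=\mathbf 0.
$$

Then $\ker K$ is invariant under $\Lambda$. Since the rates are distinct, it contains a coordinate vector, which contradicts $K_{ii}>0$.

The vectors $\mathbf e$ with $Z\mathbf e\in\operatorname{Col}(K)$ therefore form a proper subspace. The set where $\mathbf e^TZ\mathbf e>0$ is open and nonempty, so it contains an $\mathbf e$ outside that subspace. For this choice, $Y\succeq0$ and $\mathbf a\notin\operatorname{Col}(K)$. For small $\varepsilon>0$, we get $K_\varepsilon\in\mathcal P$, and $J(K_\varepsilon)>J(K)$ by Lemma 5. This is a contradiction.

**The maximizer is white:** Since $K$ is positive definite, (15) is admissible for every $\mathbf e$ and both signs of $\varepsilon$. By Lemma 2,

$$
\mathbf a^TH\mathbf a=0\qquad\text{for every }\mathbf a\in\operatorname{Col}(Z),
$$

with $H$ as in Lemma 4. By that lemma, $H$ cannot vanish on a two-dimensional subspace. Hence $Z$ has rank one. Its entries are positive, so $Z=\mathbf b\mathbf b^T$ with $\mathbf b>0$, and $K_{il}=b_ib_lK^0_{il}$. We have proved that

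$$
J(K)\le J(K^0)\qquad\text{for every }K\in\mathcal P. \tag{16}
$$

**Removing the auxiliary cone:** By (P4), the random dimension of the matrix $\mathbf 1\mathbf 1^T+\eta I$ of order $n+1$ tends in law to that of a ray as $\eta\to0$. The limit is uniform on $\{0,1\}$. The polar cone is simplicial, and its random dimension tends to the uniform law on $\{n,n+1\}$.

Repeat one frame vector of this polar cone $n$ more times. The resulting Gram matrix is pointed and has order $2n+1$. Adding a sufficiently small positive multiple of $I$ makes it positive definite and changes the law as little as we wish. We may therefore let $D_{K'}$ in (14) tend to the uniform law on $\{n,n+1\}$. By (7),

$$
J(K)\to\tfrac12\bigl(h_{j+1}(K)+h_j(K)\bigr)=\tfrac12\Pr(D_K\ge j).
$$

Passing to the limit in (16) proves Theorem 2. ∎

### 3.6 Correlations between axons

**Lemma 6.** *Let $K$ be a positive semidefinite block matrix with non-negative entries and positive diagonal. Let $\bar K$ be its block-diagonal part. Then $\Pr(D_K\ge j)\le\Pr(D_{\bar K}\ge j)$ for all $j$.*

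*Proof.* By (P4), we may assume that $K$ is nonsingular. For $t\ge0$, put $X=K+t\bar K$. Its block-diagonal part is $\bar X=(1+t)\bar K$. For $k\ge1$, Lemma 2 gives

$$
\frac{d}{dt}h_k(X)=\frac1{2(1+t)}\,\mathbb E\Bigl[\bigl(\operatorname{tr}(X_S^{-1}\bar X_S)-\mathbf w^T\bar X\mathbf w\bigr)1_{\{D=k\}}\Bigr].
$$

Fischer's inequality for the principal submatrices says that $\det\bar X_S\ge\det X_S$. By the inequality of arithmetic and geometric means, the trace is at least $k$. Moreover, $\mathbf w^T\bar X\mathbf w\le\mathbf w^TX\mathbf w=M$, whose conditional mean is $k$. The derivative is thus non-negative. Since $X/(1+t)\to\bar K$ as $t\to\infty$, the claim follows from (P4) and (7). ∎

### 3.7 Evaluating the extremal case

To make the bound explicit, we show that $\mathbb ED_{K^0}=\delta^0$, as defined in (4).

Let $\mathbf g\sim\mathcal N(0,K^0)$. Let $A$ be the skew-symmetric matrix with $A_{ij}=\frac2\pi\arcsin R^0_{ij}$ for $i<j$. Matsumoto and Shirai (2013, Theorem 2.6) proved that, for every index set $U$ of even size,

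$$
\mathbb E\prod_{i\in U}\operatorname{sgn}g_i=\operatorname{Pf}A_U. \tag{17}
$$

Their covariance $1/(1-t_it_j)$ has correlation matrix $R^0$ when $t_i=(s_i-1)/(s_i+1)$. Odd products have mean zero.

Fix an index set $S$ and put $\epsilon_j=(-1)^{|\{i\in S\,\mid\,i>j\}|}$. The NNLS support is $S$ exactly when two conditions hold: the unconstrained least-squares weights on $S$ are positive, and the residual has non-positive inner product with each remaining frame vector. These events depend on orthogonal components of $\boldsymbol\xi$ and are independent.

By Lemma 1, the inner products have correlations $\epsilon_i\epsilon_jR^0_{ij}$. The weights have correlations of the same form. Indeed, the covariance of weights $i$ and $j$ is the inverse of the $2\times2$ Gram matrix left after rejecting $S\setminus\{i,j\}$, and this inversion reverses the sign of the correlation. By symmetry of the Gaussian law,

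$$
\Pr(\operatorname{supp}\mathbf w=S)=\Pr(\epsilon_jg_j>0,\ j\in S)\,\Pr(\epsilon_jg_j>0,\ j\notin S).
$$

Write each indicator as $\frac12(1+\epsilon_j\operatorname{sgn}g_j)$, expand, and apply (17). Multiply by $z^{|S|}$ and sum over $S$. Group the terms by the set $W$ of indices whose signs occur, and put $U=W\cap S$. With $r(i)=|\{j\in W\mid j<i\}|$, we have $\prod_{j\in W}\epsilon_j=\prod_{i\in S}(-1)^{r(i)}$. Hence

$$
\mathbb Ez^D=2^{-n}\sum_W\ \prod_{i\notin W}\bigl(1+(-1)^{r(i)}z\bigr)\sum_{U\subseteq W}z^{|U|}(-1)^{\sum_{i\in U}r(i)}\operatorname{Pf}A_U\operatorname{Pf}A_{W\setminus U},
$$

where $W$ and $U$ have even size.

The Pfaffian of a sum of skew-symmetric matrices indexed by $W$ has the expansion (Stembridge, 1990)

$$
\operatorname{Pf}(X+Y)=\sum_U(-1)^{|U|/2+\sum_{i\in U}r(i)}\operatorname{Pf}X_U\operatorname{Pf}Y_{W\setminus U}.
$$

The inner sum is therefore $\operatorname{Pf}(-z^2A_W+A_W)=(1-z^2)^{|W|/2}\operatorname{Pf}A_W$. Every term vanishes to second order at $z=1$, except those with $W=\emptyset$ or $W=\{i,i+1\}$. Differentiating at $z=1$ gives

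$$
\mathbb ED_{K^0}=\frac n2-\frac12\sum_{i=1}^{n-1}A_{i,i+1}=\frac12+\frac1\pi\sum_{i=1}^{n-1}\arccos R^0_{i,i+1}=\delta^0 .
$$

With $y=\frac12\ln(s_{i+1}/s_i)$, the $i$th angle is $\arcsin\tanh y=\int_0^y\operatorname{sech}t\,dt$. This is at most $y$ and equals $y+O(y^3)$. The inequality in (4) and its sharpness follow. ∎

## 4 Neuronal storage and learning

### 4.1 Memory capacity

In this subsection we prove Theorem 1. Let $K$ now be the covariance of the whole vector $\mathbf x$, and let $c$ be a cone with Gram matrix $K$. By (1) and (2), $K$ is pointed. We can write $\ell_jx_i^{(j)}=\langle\boldsymbol\xi_j,\mathbf u_i\rangle$ with independent standard Gaussian vectors $\boldsymbol\xi_j$. Define

$$
c_p=\{\mathbf y\in c\mid\langle\boldsymbol\xi_j,\mathbf y\rangle\ge0,\ j=1,\dots,p\}.
$$

Almost surely, each new hyperplane contains no extreme ray of the previous cone. By induction, $c_p$ is either $\{\mathbf 0\}$ or full-dimensional in $\operatorname{span}(c)$. The system (3) is solvable exactly in the second case.

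Let $B_p$ count the heads in $p$ fair coin tosses, independent of $D$. Iterating (P3) shows that the expected $k$th intrinsic volume of $c_p$ is $\Pr(D-B_p=k)$, for $k\ge1$. Apply (P2), and then condition on all but the last toss:

$$
\begin{aligned}
\Pr(N\ge p)&=2\Pr(D-B_p\in\{1,3,5,\dots\})=\Pr(B_{p-1}<D)\\
&=2^{1-p}\sum_{j=1}^{p}\binom{p-1}{j-1}\Pr(D\ge j).
\end{aligned}\tag{18}
$$

This is Cover's formula with a random dimension. It shows that $N$ has the law of the waiting time for $D$ heads, so $\mathbb EN=2\,\mathbb ED$.

By Lemma 6, removing the covariances between axons cannot decrease any $\Pr(D\ge j)$. After their removal, $D$ is a sum of independent contributions from the axons. By Theorem 2, each contribution is stochastically largest for white input. The inequality in Theorem 1 now follows from (18), and the value of $\mathbb EN^0$ from Sect. 3.7.

For strictness, note that $\Pr(D=0)=\Pr(\mathbf g\le0)$. By (2) and (8), $R\ge R^0$ entrywise. The matrices $(1-t)R^0+tR$ are positive definite for $0\le t<1$.

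At a positive definite correlation matrix, the derivative of $\Pr(\mathbf g\le0)$ with respect to $R_{ij}$ is given by Plackett's formula (Plackett, 1954). It is the density of $(g_i,g_j)$ at the origin, times the conditional probability that the other components are non-positive. This product is positive. Together with (P4), it shows that $\Pr(D\ge1)$ is strictly below its white value when $R\ne R^0$. That term has a positive coefficient in (18) for every $p$. ∎

### 4.2 Learning from an arbitrary message

Theorem 2 also applies to the NNLS problem that defines the equilibrium of the plasticity rule in Nilsson (2023). Here the input need not be Gaussian, stationary, or even random.

**Theorem 3.** *Let one axon carry any fixed nonzero $x\in L_2([0,T])$, and let $x_1,\dots,x_n$ be the responses of its first-order filters, starting at rest. Let the target be $y^*+\sigma\xi$, where $y^*\in L_2([0,T])$ and $\xi$ is standard white Gaussian noise. Let $\hat y$ be the NNLS reconstruction. For every $\mathbf w\ge0$ with $k$ nonzero entries,*

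$$
\mathbb E\|\hat y-y^*\|^2\le\Bigl\|\sum_iw_ix_i-y^*\Bigr\|^2+\sigma^2\Bigl(2k+\frac12+\frac1{2\pi}\ln\frac{\tau_{\max}}{\tau_{\min}}\Bigr).
$$

*Proof.* Let $c=\operatorname{Conic}\{x_1,\dots,x_n\}$ and $y_w=\sum_iw_ix_i$. Only the component $\boldsymbol\xi$ of the noise in $\operatorname{span}(c)$ matters, and $\hat y=P_c(y^*+\sigma\boldsymbol\xi)$. As in Bellec (2018, Proposition 2.1), the variational inequality for this projection gives

$$
\|\hat y-y^*\|^2-\|y_w-y^*\|^2\le2\sigma\langle\boldsymbol\xi,\hat y-y_w\rangle-\|\hat y-y_w\|^2\le\sigma^2\|P_q\boldsymbol\xi\|^2 \tag{19}
$$

for any closed convex cone $q$ containing $c-y_w$.

Cover the support of $\mathbf w$ as follows. Take its largest uncovered index $i$ and add the pair $\{i-1,i\}$, or just $\{1\}$ if $i=1$. Repeat until the support is covered. The resulting set $S$ has at most $2k$ elements, and an even number of them lie above any index outside $S$.

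Put $E=\operatorname{span}\{x_i\mid i\in S\}$ and $q=E+c$. Then $q$ contains $c-y_w$. It is the orthogonal product of $E$ and the projection of $c$ onto $E^\perp$, which is the rejection $c\,\neg\,E$.

If $S$ is the whole bank, this rejection is $\{\mathbf 0\}$. Otherwise, Lemma 1 applies by Sect. 2.3, and all its factors $\beta_i$ are positive. The Gram matrix of $c\,\neg\,E$ therefore belongs to the class $\mathcal P$ of the remaining bank. Theorem 2 and Sect. 3.7 give

$$
\mathbb E\|P_q\boldsymbol\xi\|^2\le2k+\frac12+\frac1{2\pi}\ln\frac{\tau_{\max}}{\tau_{\min}}.
$$

Taking expectations in (19) completes the proof. ∎

## 5 Results

Among all cones with Gram matrix in $\mathcal P$, the cone of white noise has the stochastically largest random dimension. The class contains the cones that a bank of first-order filters generates from any stationary spectrum as in Sect. 1.2, or from any nonzero signal on a finite interval when the filters start at rest.

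For stationary Gaussian inputs satisfying (2), independent white noises consequently maximize the probability of storing any prescribed number of independent patterns at zero threshold. The optimal correlation matrix is unique. The optimal mean capacity is given by (4) and is bounded by the logarithm of the range of time constants.

For learning from one axon in white Gaussian target noise, the same geometry gives an error bound that depends neither on the number of synapses nor on the conditioning of their responses.

## 6 Discussion

### 6.1 Interpretation of the optimum

Redundancy reduction was proposed as a principle of sensory coding by Barlow (1961). Dong and Atick (1995) developed it into a theory of temporal decorrelation, and Pozzorini et al. (2013) reported temporal whitening by cortical neurons. These accounts concern efficient representation and transmission.

Theorem 1 has no channel noise and no power constraint. The advantage of whitening arises in the receiver, from the sign of its weights. In the language of the cone algebra, rejection aims at removing the predictable part of a signal. The theorem shows, within its class of inputs, that the complete removal of that part is what serves the next neuron best. We do not claim that a conic rejection always achieves it.

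### 6.2 Storage capacity in neuroscience

Amit et al. (1989) found a capacity of one pattern per synapse for sign-constrained weights and independent inputs. This agrees with the case $n=1$ of (4). Ingrosso (2020) studied sign-constrained learning of temporally correlated signals by methods of statistical mechanics.

The closest biological model is the filter-and-fire neuron described by Beniaguev (2023), in which an axon makes several contacts with different kernels. In simulations, its capacity saturates at about three times that of an integrate-and-fire neuron. The task and the kernels differ from ours, so the agreement with Example 1 is only qualitative. We know of no earlier result that identifies the optimal input spectrum for a sign-constrained filter bank.

### 6.3 Convex geometry

The inequality of Slepian (1962) gives the case $j=1$ of Theorem 2. Example 2 shows that comparison of pairwise correlations cannot give the general case. Amelunxen et al. (2020) control the statistical dimension of a linear image of a cone through condition numbers. Theorem 2 needs no such factor and controls the whole distribution.

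Several of our tools have established origins. Lemma 2 is a Gaussian variation formula in the tradition of Schläfli and Plackett. The derivation of Poincaré inequalities from Brunn–Minkowski inequalities follows Colesanti (2008). Shenfeld and van Handel (2022) study related spectral inequalities on graphs associated with polytopes. The equality case of (12) is a form of the conic Steiner formula (McCoy and Tropp, 2014). Formula (18) is a consequence of the kinematic formula; see also Schneider (2018). The evaluation in Sect. 3.7 rests on Matsumoto and Shirai (2013).

The contribution of this paper is the comparison theorem and its proof, which joins the signature property of Lemma 4 to the displacement structure of the filters.

### 6.4 Non-negative least squares

Slawski and Hein (2013) showed that non-negativity can replace explicit regularization when the design matrix has suitable properties. The responses of a dense filter bank are almost linearly dependent, so coherence and restricted-eigenvalue conditions are poorly suited to them. Theorem 3 needs neither condition, because the class $\mathcal P$ is preserved by the rejection used in its proof.

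### 6.5 Limitations

Assumption (2) cannot simply be dropped. Two negatively correlated axons with one synapse each generate an obtuse wedge, which has greater capacity than the quadrant generated by independent axons. Adjustable synapses of opposite signs on one axon produce a similar effect, so the common sign of the weights also matters.

Theorem 1 concerns the existence of suitable weights, not the speed at which a learning rule finds them. It does not cover non-Gaussian patterns, positive margins, or higher-order filters that differ between the synapses of an axon. Theorem 3 concerns the exact NNLS solution for one axon.

## 7 Conclusions

Passing from subspaces to cones makes the capacity of a neuron depend on the statistics of its messages. For first-order synapses with non-negative weights, and stationary Gaussian inputs without negative correlations between axons, this dependence has an exact optimum. It is attained by decorrelation across axons and across time, for every bank of time constants and every number of patterns. Finding the optimum for general dendritic filters remains open.
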